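# Linked Stars and Tight Cardinality Bounds for Generalized Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Beyond some number of states, a latent class variable can already generate every distribution of its children. The star rule of Chen, Hua and Liu prunes such models, but only when no two children are linked. We ask what replaces the rule when they are.

We answer this question for every forest of links, up to a factor depending only on the number $q$ of states per child. For $n$ children the threshold is $\Theta_q(q^n/t)$, where $t$ is the number of nodes in a largest subtree of maximum degree at most $q$. For every $q$ we also determine it exactly on an infinite family of trees. In particular, for $n=2^k-1$, exactly $2^n/(n+1)$ binary Markov chains are needed to write every distribution on $n$ bits as a mixture, and this formula holds asymptotically for all $n$.

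## 1 Introduction

A latent class model explains categorical data by one hidden variable, given which the observed variables are independent. With $n$ observed variables of $q$ states each, $q^{n-1}$ classes generate every distribution. This fact underlies the regularity conditions for hierarchical latent class models (Kočka and Zhang 2002; Zhang 2004).

Chen, Hua and Liu introduced generalized latent class (GLC) models, in which observed variables may be linked. They use the bound as a pruning operation, *star adjustment*, which replaces a model by one with the same observed distribution and fewer parameters. Their definition of a star, however, forbids links among the children. The operation therefore stops applying as soon as the children use the distinctive feature of GLC models.

The most familiar pattern of links is a forest. It gives tree-augmented naive Bayes (Friedman *et al.* 1997) with a hidden class, or equivalently a mixture of trees with shared structure (Meilă and Jordan 2000). Alexandr *et al.* (2024) study the equations and dimensions of such mixtures.

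The closest earlier work is by Montúfar (2013), who asks how many components from an exponential family generate all distributions. He shows that $q^{n-1}$ is optimal without links, stating this for prime powers $q$, and gives upper bounds when all interactions of a given order are present. For a tree, his covering by cylinder sets gives the upper bound $q^{n-2}$, while counting parameters gives a lower bound of order $q^{n-2}/n$. We know of no earlier result that closes this gap, even for a binary chain.

The ***difficulty*** is that all trees on $n$ nodes have the same number of parameters, yet their thresholds turn out to range over the whole gap. Our ***main result*** identifies the quantity responsible: the size of a largest subtree with degrees at most $q$. For example, 15 binary children need 16,384 classes when unlinked, 8,192 when one child is the parent of all the others, and 2,048 when they form a chain.

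## 2 Linked Stars

This section fixes notation and describes the local structure to be pruned.

### 2.1 Basics of forest distributions

Let $V$ be a set of $n\ge1$ variables with states $\{0,\dots,q-1\}$, where $q\ge2$. A *word* is a joint state, also viewed as an element of $\mathbb Z_q^V$. For a DAG $G$ on $V$, let $\mathcal B(G)$ be the set of distributions $\prod_v P(x_v\mid x_{Pa(v)})$, with zero probabilities allowed.

A *forest* $F$ is a DAG in which each node has at most one parent. Degrees and connectivity refer to its undirected graph. We use two standard facts. For the first see Lauritzen (1996); the second follows from it.

- **(F1) Factorization.** $P\in\mathcal B(F)$ if and only if $P$ is a product of nonnegative functions of single nodes and of linked pairs. In particular, the choice of roots is irrelevant. Summing out a node of degree at most two gives a distribution on the forest in which that node is deleted and its neighbors, if there are two, are joined.
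- **(F2) Splicing.** Let $U$ be the support of $P\in\mathcal B(F)$. A word lies in $U$ whenever, on each node and each link, it agrees with some word of $U$.

### 2.2 Structure of a linked star

**Definition 2.1** The root $X$ of a GLC model is a ***linked star*** if its set of children $V$ has no parents outside $V\cup\{X\}$. The DAG induced on $V$ is its *link graph*.

We assume that every child has $q$ states. If the link graph is $G$, the possible distributions of $V$ are exactly the mixtures of $|X|$ members of $\mathcal B(G)$.

## 3 Saturation and Regularization

We first relate the number of classes to dominance. We then state and prove the main theorem, and finally derive exact values.

### 3.1 Saturation and dominance

**Definition 3.1** The ***saturation number*** $\rho_q(G)$ is the least $r$ such that every distribution on $\mathbb Z_q^V$ is a mixture of $r$ members of $\mathcal B(G)$.

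If a linked star has $|X|>\rho_q(G)$, we can reproduce the distribution of $V$ with $\rho_q(G)$ states. No table outside $V\cup\{X\}$ involves $X$, so the observed distribution is unchanged while the number of parameters falls. The new model thus *dominates* the old one in the sense of Chen, Hua and Liu. By definition, no smaller cardinality reproduces every distribution of $V$.

### 3.2 The threshold for forests

**Definition 3.2** The ***span*** $t_q(F)$ is the largest number of nodes in a connected subgraph of $F$ whose maximum degree is at most $q$.

For example, $t_2(F)$ is the number of nodes on a longest path.

**Theorem 3.3** For every $q\ge2$ and every forest $F$ on $n$ nodes, with $t=t_q(F)$,
$$\frac{q^{\,n-4}}{2000\,t}\;\le\;\rho_q(F)\;\le\;q^{\,n-\lfloor\log_q(t+1)\rfloor}\;<\;\frac{q^{\,n+1}}{t}.$$

### 3.3 Pointer words (Proof of the upper bound)

Following Montúfar (2013), call a set of words an *S-set* if every distribution supported in it belongs to $\mathcal B(F)$. If $r$ S-sets cover all words, then $\rho_q(F)\le r$: assign each word to one set containing it, and condition on that assignment. Translates of S-sets are S-sets, since translation only renames states.

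• **Construction.** Take a subtree $T$ with $t$ nodes and degrees at most $q$. Attach dangling edges until each of its nodes meets exactly $q$ edges. There are then $(q-1)t+1$ edges. Fix a dangling edge $e_0$. At each node, number the incident edges $0,\dots,q-1$, with $0$ leading toward $e_0$.

For each edge $e$, define the *pointer word* $x^e$. At $v\in T$, its value is the number of the edge leading from $v$ toward $e$, which is $e$ itself if $e$ meets $v$. Outside $T$ its value is $0$. (Such configurations also occur in the mutual exclusion algorithm of Raymond 1989.)

For $e\ne f$, the words $x^e$ and $x^f$ differ exactly on the nodes between $e$ and $f$, a nonempty connected set. Hence the set $Y$ of pointer words has $(q-1)t+1$ elements.

• **$Y$ is an S-set.** Take any distribution on $Y$. Root $T$, list its nodes with parents first, and let $c$ have parent $v$.

If $x_v$ does not point to $c$, then $x_c$ must point to $v$. If $x_v$ does point to $c$, then all nodes listed before $c$ point toward the edge $vc$, so their states are determined. In both cases $x_c$ is independent of the earlier nodes given $x_v$. The nodes outside $T$ are constant, so the distribution lies in $\mathcal B(F)$ by (F1).

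• **Covering.** We use the syndrome method of coding theory. Let $e(v)$ be the edge numbered $1$ at $v$. The word $x^{e(v)}$ equals $1$ at $v$ and vanishes off the path from $e_0$ to $v$. By triangularity, these $t$ words and the unit vectors outside $T$ form a basis of $\mathbb Z_q^V$.

Let $k=\lfloor\log_q(t+1)\rfloor$. Choose a homomorphism $\varphi:\mathbb Z_q^V\to\mathbb Z_q^k$ whose values on these $t$ words include every nonzero element. Since $x^{e_0}=0$, we have $\varphi(Y)=\mathbb Z_q^k$. Thus the $q^{n-k}$ translates of $Y$ by $\ker\varphi$ cover all words. ■

### 3.4 Dense sets with few parameters (Proof of the lower bound)

We construct a set containing a constant fraction of all words, inside which a forest distribution can use only $O_q(t)$ parameters. The first lemma shows that this suffices.

**Lemma 3.4** Let $S$ be a nonempty set of words. Suppose that, for each $U\subseteq S$, the members of $\mathcal B(F)$ with support $U$ lie in a polynomial image of $\mathbb R^d$. Then $\rho_q(F)\ge|S|/(d+1)$.

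**Proof:** Put $r=\rho_q(F)$. If a mixture is supported in $S$, so is each component of positive weight. The simplex on $S$, of dimension $|S|-1$, is therefore covered by finitely many polynomial images of $\mathbb R^{rd+r-1}$. Hence $rd+r-1\ge|S|-1$. ■

The second lemma explains where the degree bound $q$ comes from.

**Lemma 3.5** Let $U$ be the support of a member of $\mathcal B(F)$, and let $t=t_q(F)$. Mark some links, each with one pair of states that occurs on it in $U$. If no word of $U$ matches more than $K$ marks, there are at most $K(t-1)$ marks.

**Proof:** Root each tree. For a node $v$, define:

- $m(v)$, the number of marks in the subtree rooted at $v$;
- $\omega_v(a)$, the largest number of these marks matched by a word of $U$ with $x_v=a$;
- $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$, the minimum and maximum of $\omega_v(a)$ over the states $a$ that $v$ takes in $U$;
- $s(v)$, the largest number of links in a subtree with top node $v$ in which every node has at most $q-1$ children.

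We prove by induction that
$$m(v)\le(t-1)\,\mathrm{lo}(v)+s(v)\big(\mathrm{hi}(v)-\mathrm{lo}(v)\big).\tag{1}$$
Both sides vanish if $v$ has no children.

For a child $c$, define $g_c(a)$ like $\omega_v(a)$, but counting only marks on the link $vc$ or below $c$. By (F2), $\omega_v(a)=\sum_c g_c(a)$. Put $M_c=\max_a g_c(a)-\mathrm{lo}(c)$.

By (F2), we may replace the part of any word below $c$ by the best one with the same state of $c$. Hence $g_c(a)\ge\mathrm{lo}(c)$ for all $a$, and $M_c\ge\mathrm{hi}(c)-\mathrm{lo}(c)$. For the same reason, $M_c\ge1$ if $vc$ is marked. With $w_c=s(c)+1$, induction gives
$$m(v)\le(t-1)\sum_c\mathrm{lo}(c)+\sum_c w_cM_c.\tag{2}$$

Let $L=\mathrm{lo}(v)-\sum_c\mathrm{lo}(c)$ and $M=\mathrm{hi}(v)-\mathrm{lo}(v)$. The nonnegative numbers $g_c(a)-\mathrm{lo}(c)$ form a table with at most $q$ rows, indexed by $a$. One row sums to $L$, and every row sums to at most $L+M$. The column maxima are the $M_c$, so
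$$M_c\le L+M,\qquad \sum_cM_c\le(q-1)(L+M)+L.$$
Order the weights as $w_1\ge w_2\ge\cdots$, padding with zeros. These constraints give
$$\sum_cw_cM_c\le(L+M)\sum_{j<q}w_j+Lw_q\le M\,s(v)+L(t-1),$$
because $\sum_{j<q}w_j=s(v)$ and $\sum_{j\le q}w_j$ counts the links of a subtree with degrees at most $q$. Substituting in (2) proves (1).

Since $s(v)\le t-1$, a tree with root $v$ has at most $(t-1)\,\mathrm{hi}(v)$ marks. By (F2), the sum of $\mathrm{hi}(v)$ over all roots is at most $K$. ■

The construction of $S$ now splits into two cases.

**Case 1: $q\ge3$.**

• **Contraction.** We use a variant of the tree contraction of Miller and Reif (1985). Set $F_1=F$. Let $Z_i$ be a maximal independent set among the nodes of degree at most two in $F_i$. Delete these nodes as in (F1) to obtain $F_{i+1}$, and continue until no node remains. Write $t_i=t_q(F_i)$, with span $0$ for the empty forest. We claim that
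$$t_{i+1}\le\tfrac45\,t_i.\tag{3}$$

Assume $F_{i+1}$ is nonempty, and let $T'$ attain $t_{i+1}$. More than half of its nodes have degree at most two in $T'$. Let $v$ be such a node. Since $q\ge3$ and $T'$ is largest, every link of $F_{i+1}$ at $v$ belongs to $T'$.

The node $v$ has a neighbor $z(v)\in Z_i$ in $F_i$. Otherwise it would have degree at most two in $F_i$ and could be added to $Z_i$. This neighbor is either a leaf attached to $v$ or subdivides a link of $T'$.

Restore all nodes that subdivide links of $T'$, and attach those $z(v)$ that are leaves. The result is a subtree of $F_i$ with degrees at most $q$. Each node of $Z_i$ serves as $z(v)$ at most twice, so at least $|T'|/4$ nodes were added. This proves (3).

• **The set $S$.** By Bertrand's postulate, choose primes $p_i$ with $qi^2\le p_i\le2qi^2$. Let $N_i(x)$ be the integer $\sum_{v\in Z_i}x_v$ reduced modulo $p_i$, and let $c_i$ be a least frequent residue of $N_i$ over all words. Put
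$$S=\{x: N_i(x)\ne c_i\text{ for all }i\}.$$
Then $|S|\ge(1-\sum_i1/p_i)\,q^n\ge(1-\pi^2/18)\,q^n\ge0.45\,q^n$.

• **Counting parameters.** Let $P\in\mathcal B(F)$ have support $U\subseteq S$. Its marginal $P_i$ on $F_i$ lies in $\mathcal B(F_i)$. For $v\in Z_i$, write $\partial v$ for the neighbors of $v$ in $F_i$. Since $Z_i$ is independent,
$$P_i=P_{i+1}\prod_{v\in Z_i}P_i(x_v\mid x_{\partial v}).\tag{4}$$
Call $v\in Z_i$ *open at* $x\in U$ if at least two states of $v$ have positive probability given $x_{\partial v}$. Call it *loose* if it is open at some word of $U$.

Suppose $k$ nodes of $Z_i$ are open at $x$. By (4), their states can be varied independently within the support of $P_i$, and every resulting word extends to a word of $U$. The Cauchy–Davenport theorem states that $|A+B|\ge\min(p,|A|+|B|-1)$ for nonempty sets of residues modulo a prime $p$. As $p_i\ge q$, it shows that $N_i$ takes at least $\min(p_i,k+1)$ values on $U$. The value $c_i$ is missed, so $k<p_i$.

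We count the loose nodes of $Z_i$ by their degree in $F_i$.

- Those of degree zero are open at every word, so there are fewer than $p_i$ of them.
- For each one of degree one, mark its link in $F_i$ with the states of a word at which it is open. The node is then open at every word matching that mark. Lemma 3.5, applied to $P_i$, bounds their number by $p_i(t_i-1)$.
- For each one of degree two, mark in the same way the link that replaces it in $F_{i+1}$. Lemma 3.5, applied to $P_{i+1}$, again gives at most $p_i(t_i-1)$.

In each application, distinct nodes mark distinct links. By (3), the total number of loose nodes is at most
$$\sum_i2p_it_i\le4qt\sum_{i\ge1}i^2(4/5)^{i-1}=900\,qt.$$
Iterating (4) writes $P$ as a product of conditional tables. The table of a node that is not loose is determined by $U$, and each other table has at most $q^2(q-1)$ parameters. Lemma 3.4 thus applies with $d+1\le900\,q^4t$, and yields $\rho_q(F)\ge q^{n-4}/(2000\,t)$.

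**Case 2: $q=2$.** Here (3) fails: contracting a complete binary tree barely shortens its longest path. We add a random constraint to the modular ones.

• **The set $S$.** Root each tree, put the roots on level $1$, and let $H\le t$ be the number of levels. Set $p=4H$ and $\ell=\lceil3\sqrt H\,\rceil\le4\sqrt H$. Let $N(x)\in\mathbb Z_p^H$ list the number of ones on each level, modulo $p$. Choose a least frequent residue $c_j$ for each coordinate. The set $S_0$ of words with $N_j(x)\ne c_j$ for all $j$ has size at least $\frac34\,2^n$.

A *box* is a sumset $D_1+D_2+D_3+D_4\subseteq\mathbb Z_p^H$ with exactly $\ell^4$ elements, where each $|D_i|=\ell$. Translates of boxes are boxes, and there are at most $p^{4\ell H}$ boxes. Under a uniformly random two-coloring of $\mathbb Z_p^H$, the expected number of monochromatic boxes is at most
$$2^{\,4\ell H\log_2p+1-\ell^4}<1,$$
since $4H\log_2(4H)\le16H^{3/2}$ and $\ell^3\ge27H^{3/2}$.

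Fix a coloring with no monochromatic box. Split $S_0$ by the color of $N(x)$, and let $S$ be the larger part. Then $|S|\ge\frac38\,2^n$, and $N(S)$ contains no box.

• **Open nodes.** Let $P\in\mathcal B(F)$ have support $U\subseteq S$, and fix $x\in U$. Now call $w$ *open at* $x$ if both its states have positive probability given $x_{Pa(w)}$. For each open $w$, choose $x^w\in U$ that differs from $x$ at $w$, and otherwise only at descendants of $w$.

The vector $\delta_w=N(x^w)-N(x)$ vanishes before the level of $w$ and equals $\pm1$ on that level. By (F2),
$$N(x)+\sum_{w\in A}\delta_w\in N(U)\tag{5}$$
for every set $A$ of open nodes in which no node is an ancestor of another. The subset sums of $k$ numbers $\pm1$ fill $k+1$ consecutive integers. Since each $c_j$ is missed, every level has fewer than $p=4H$ open nodes.

We claim that fewer than $308H$ nodes are open at $x$. Suppose not. List the open nodes in depth-first preorder, and take four consecutive blocks of $77H$ nodes. From each block, delete its last node and the ancestors of that node. This leaves sets $W_1,\dots,W_4$ of size at least $76H$.

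No node of one set is an ancestor of a node of another. Indeed, each rooted subtree is an interval in preorder, so an ancestor of a node in a later block would have been deleted.

• **Finding a box.** Call $W_i$ *narrow* if it meets fewer than $4\ell$ levels. In a narrow set, the levels holding fewer than $\ell$ of its nodes account for fewer than $4\ell^2\le64H$ nodes. More than $12H$ nodes remain, so at least four levels each hold $\ell$ or more nodes of $W_i$.

We choose disjoint sets of levels $J_1,\dots,J_4$ and sets $D_i$ of $\ell$ vectors, treating the narrow sets first.

- If $W_i$ is narrow, let $J_i$ consist of one unused level holding at least $\ell$ of its nodes. Let $D_i$ consist of $\ell$ subset sums of their vectors $\delta_w$ with distinct entries on that level. This is possible because $\ell<p$.
- Otherwise, let $J_i$ consist of $\ell$ unused levels that meet $W_i$. These exist because at most $3\ell$ levels are already used. Let $D_i$ contain one vector $\delta_w$, with $w\in W_i$, from each of them.

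In both cases, two distinct members of $D_i$ first differ on a level in $J_i$. As the $J_i$ are disjoint, all $\ell^4$ sums in $D_1+\dots+D_4$ are distinct. By (5), $N(U)$ contains a box. This contradiction proves the claim.

• **Counting parameters.** There are two words $x,y\in U$ that together show, at every node, all the states it takes in $U$. To build them, proceed downward, using both states at each root that has two. At any other node, the sets of states allowed after the parent's value in $x$ and in $y$ are nonempty and together contain all possible states. If their union is $\{0,1\}$, choose distinct representatives.

Given $U$, the distribution $P$ has one free parameter for each row of a conditional table that occurs in $U$ and has two positive entries. Each such row is used by $x$ or by $y$, and its node is open at that word. By the claim, there are fewer than $616H\le616t$ such rows. Lemma 3.4 gives
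$$\rho_2(F)\ge\frac{3\cdot2^n}{8\cdot616\,t}\ge\frac{2^n}{2000\,t}.$$
This completes the proof of Theorem 3.3. ■

### 3.5 Exact values

A node coloring is *centered* if, in every nonempty connected set, some color occurs exactly once. The least possible number of colors is the *tree-depth* (Nešetřil and Ossona de Mendez 2006). Let $A(n,3)$ be the largest size of a binary code of length $n$ and minimum distance three. Let $K(n,1)$ be the smallest size of a binary code of length $n$ and covering radius at most one.

**Theorem 3.6**

a) If a forest $F$ has a centered coloring with $k$ colors, then $\rho_q(F)\ge q^{n-k}$. Equality holds if $t_q(F)=(q^k-1)/(q-1)$.

b) The chain $F$ on $n$ nodes satisfies $A(n,3)\le\rho_2(F)\le K(n,1)$. Consequently $\rho_2(F)=(1+o(1))\,2^n/(n+1)$.

**Proof:** We adapt the packing argument of Montúfar (2013). Call a set $C$ of words *separated* if no two of them differ exactly on a nonempty connected set.

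Suppose the support of $P\in\mathcal B(F)$ contains words $x\ne y$. Change $x$ to $y$ on one connected component of the set where they differ. By (F2), the new word is also in the support. Hence every member of $\mathcal B(F)$ supported in a separated set $C$ is a point mass, and the uniform distribution on $C$ shows that $\rho_q(F)\ge|C|$.

a) Let $\varphi(x)\in\mathbb Z_q^k$ list the sums of $x$ over the color classes. Words that differ exactly on a nonempty connected set have different images, because one color occurs once in that set. (Weißauer 2016 studies related labelings without connected zero sums.) Thus $\ker\varphi$ is separated, which gives the lower bound.

For the same reason, $\varphi$ is injective on the set $Y$ of pointer words. Under the stated condition $|Y|=q^k$, so $\varphi$ maps $Y$ onto $\mathbb Z_q^k$. The $q^{n-k}$ translates of $Y$ by $\ker\varphi$ then cover all words.

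b) Define a linear bijection of $\mathbb Z_2^n$ by $\psi(x)_i=x_i+x_{i+1}$, where $x_{n+1}=0$. It sends indicators of intervals to words of weight one or two. Hence the preimage of a code of minimum distance three is separated.

The pointer words are $1^i0^{n-i}$ for $0\le i\le n$, and $\psi$ maps them onto the Hamming ball of radius one around $0$. A covering code therefore yields a cover by translates of $Y$. Finally, Kabatiansky and Panchenko (1988) proved that both $A(n,3)$ and $K(n,1)$ are $(1+o(1))\,2^n/(n+1)$. ■

### 3.6 Arbitrary link graphs

For general DAGs we obtain a coarser statement. For fixed $q$, the unlinked bound stays correct up to a constant factor exactly when directed paths have bounded length.

**Theorem 3.7** If a longest directed path of a DAG $G$ has $h$ nodes, then $q^{n-h}\le\rho_q(G)<q^{n+1}/h$.

**Proof:** Deleting links can only shrink $\mathcal B(G)$. Keeping just the links of the path and applying Theorem 3.3 gives the upper bound.

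For the lower bound, divide the nodes into $h$ layers by the length of a longest directed path ending at each. Let $C$ be the set of $q^{n-h}$ words that sum to $0$ modulo $q$ on every layer, and let $P\in\mathcal B(G)$ be supported in $C$. If the earlier layers are constant under $P$, the nodes of the next layer are independent. Their sum is fixed, so each of them is constant. By induction $P$ is a point mass, and so $\rho_q(G)\ge|C|$. ■

## 4 Linked Star Adjustment

The span can be computed from the quantities $s(v)$ of Lemma 3.5. This gives a regularization operation for a linked star whose link graph is a forest with at least one link.

**Algorithm 1** Adjust a linked star $X$ with link forest $F$

```
1: for each node v, children before parents, do
2:     s(v) ← sum of the (up to) q−1 largest values s(c)+1 over children c
3:     u(v) ← sum of the (up to) q largest such values
4: t ← 1 + max u(v)
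5: k ← max(2, floor(log_q(t+1)))
6: |X| ← min(|X|, q^(n−k))
```

The value $2$ in line 5 is the cylinder bound: fixing all variables except two linked ones gives an S-set.

**Remarks.** a) For fixed $q$, computing $k$ takes linear time and needs no data. By Theorem 3.3, the resulting threshold is within a factor $2000\,q^5$ of the best possible.

b) The lower bounds do not depend on zero probabilities. The set of mixtures of $r$ members of $\mathcal B(G)$ is compact. If it misses one distribution, it misses an open set of strictly positive ones.

c) Like the original star rule, the operation keeps the links fixed. A model that passes the test may still be dominated by one with different links.

## 5 Results for Specific Structures

We apply the theorems to three families of trees.

**Family 1: Trees with an exact threshold.** Let $T_1$ be one node. Form $T_{k+1}$ from $q$ copies of $T_k$ and a new node, joined in each copy to one node of degree less than $q$. Then $T_k$ has $n=(q^k-1)/(q-1)$ nodes and degrees at most $q$. Coloring each node by the stage at which it was created gives a centered coloring with $k$ colors. By Theorem 3.6a,
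$$\rho_q(T_k)=\frac{q^n}{1+n(q-1)}.$$
This is the Hamming bound, and it is attained here for every $q$, whether or not $q$ is a prime power.

**Family 2: Binary chains.** For $q=2$, the tree $T_k$ is the chain on $2^k-1$ nodes. Counting parameters gives only $2^n/(2n)$ for a chain, which by Theorem 3.6b is asymptotically half the true value.

| Link graph | Parameter count | **Saturation number** | Cylinder bound | Unlinked bound |
|---|---|---|---|---|
| chain, $q=2$, $n=7$ | 10 | **16** | 32 | 64 |
| chain, $q=2$, $n=15$ | 1,093 | **2,048** | 8,192 | 16,384 |
| $T_3$, $q=3$, $n=13$ | 21,258 | **59,049** | 177,147 | 531,441 |

Table 1: Exact thresholds compared with the earlier bounds.

**Family 3: Complete $b$-ary trees.** Fix $b\ge2$ and $q$. With $H$ levels, the span is $\Theta(H)$ for $q=2$ and $\Theta(\min(b,q-1)^H)$ for $q\ge3$. Theorem 3.3 gives
$$\rho_q=\begin{cases}\Theta(2^n/\log n),&q=2,\\ \Theta\big(q^n/n^{\log_b(q-1)}\big),&3\le q\le b,\\ \Theta(q^n/n),&q>b.\end{cases}$$
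Counting parameters therefore gives the right order exactly when $q>b$.

## 6 Conclusions

We have extended star adjustment to children linked by any forest and shown that the new threshold is optimal up to a factor depending only on $q$. The saving in classes is governed by a single largest subtree with degrees at most $q$. All the other links together improve it by at most a constant factor. The sharp constant for general forests, children with unequal cardinalities, and the gap in Theorem 3.7 remain open.

## References

Alexandr, Y., Coons, J. I. and Sturma, N. (2024). Mixtures of discrete decomposable graphical models. arXiv:2401.15950.

Chen, Y., Hua, D. and Liu, F. Dominance of Bayesian networks and efficient learning of generalized latent class models.

Friedman, N., Geiger, D. and Goldszmidt, M. (1997). Bayesian network classifiers. *Machine Learning*, 29, 131-163.

Kabatiansky, G. A. and Panchenko, V. I. (1988). Unit sphere packings and coverings of the Hamming space. *Problems of Information Transmission*, 24(4), 261-272.

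Kočka, T. and Zhang, N. L. (2002). Dimension correction for hierarchical latent class models. *UAI-02*.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Meilă, M. and Jordan, M. I. (2000). Learning with mixtures of trees. *Journal of Machine Learning Research*, 1, 1-48.

Miller, G. L. and Reif, J. H. (1985). Parallel tree contraction and its application. *FOCS-85*, 478-489.

Montúfar, G. F. (2013). Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika*, 49(1), 23-39.

Nešetřil, J. and Ossona de Mendez, P. (2006). Tree-depth, subgraph coloring and homomorphism bounds. *European Journal of Combinatorics*, 27(6), 1022-1041.

Raymond, K. (1989). A tree-based algorithm for distributed mutual exclusion. *ACM Transactions on Computer Systems*, 7(1), 61-77.

Weißauer, D. (2016). A zero-sum problem on graphs. arXiv:1610.04407.

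Zhang, N. L. (2004). Hierarchical latent class models for cluster analysis. *Journal of Machine Learning Research*, 5, 697-723.
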